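# AUC: the Least Discriminating Strictly Monotone Measure on Two-Class Ranked Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ling, Huang and Zhang call one evaluation measure better than another if the two are statistically consistent and the first is more discriminating. By this criterion they showed that AUC is better than accuracy. We prove that the same criterion puts AUC last among strictly monotone measures, those that increase whenever an adjacent misordered pair is corrected. On the set of all two-class ranked lists of any given class sizes, every such measure is better than AUC, unless it orders the lists exactly as AUC does. For balanced lists of length $2n$ we prove two quantitative forms. First, we determine the exact limiting region formed by the number of ties of such a measure and its disagreement with AUC. Second, the smallest degree of discriminancy over AUC lies between $1+c/n^3$ and $1+(3+o(1))/n^2$. The proofs rest on a stability version of Stanley's Sperner theorem for partitions in a rectangle.

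## 1 Introduction

Classifiers that rank examples are commonly compared by the area under the ROC curve, or AUC. A formal argument for this practice was given in [Ling *et al.*, 2003]. Over all pairs of balanced ranked lists, AUC agrees with accuracy more often than it disagrees, and it produces fewer ties. The comparison was developed in [Huang and Ling, 2005]. Later, particular measures better than AUC were built by breaking its ties with a second measure [Huang and Ling, 2007].

How much room is there above AUC? The natural competitors are the measures that reward every correction of an adjacent misordered pair. Average precision and discounted cumulative gain are two of them. A measure of this kind need not refine AUC. It can reverse the verdict of AUC, and it can tie lists that AUC separates. One might therefore expect some of these measures to be better than AUC and others to be worse.

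We show that none is worse, and we make this precise in three ways. First, for all class sizes, each of them is either equivalent to AUC or better than it. Second, on long balanced lists, disagreement with AUC forces a proportional drop in the number of ties, and we find the exact rate. Third, on balanced lists the advantage over AUC is at least inverse polynomial in the length, although there are exponentially many lists and no formula for the measure is assumed.

The closest mathematical work is Stanley's theorem on the lattice of partitions in a rectangle: no union of $k$ antichains is larger than the union of the $k$ largest levels [Stanley, 1980]. Ranked lists form this lattice, and AUC is its normalized rank function. Our qualitative results (Theorems 1 and 2) are short applications of the method of Stanley and of [Proctor, 1982], and the operators we use are theirs. We have not found this application in the literature.

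The quantitative results (Theorems 3 and 4) need more. A stability theorem is known in the related setting of subset sums [Nguyen, 2012], but our measures need not be additive. Differences between consecutive level sizes have been studied in [Pak and Panova, 2013; Melczer *et al.*, 2020]. Such differences are traces of projections. Our main step is to estimate the individual diagonal entries of the corresponding projection on *pairs* of lists. This assigns a price, paid in lost ties, to each pair on which a measure departs from AUC.

## 2 Criteria for Comparing Monotone Measures

We begin with examples, and then give the definitions and the theorems.

### 2.1 AUC vs Other Ranking Measures

Fix $n_0\ge1$ positive and $n_1\ge1$ negative examples, and put $N=n_0+n_1$. A ranked list is a word $x\in\{0,1\}^N$ with $n_0$ ones, where 1 means positive and position $N$ is ranked highest. The domain $\Psi$ consists of all $M=\binom N{n_0}$ lists. Let
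$$U(x)=\sum_i ix_i-n_0(n_0+1)/2$$
be the number of correctly ordered positive–negative pairs, so that $AUC=U/(n_0n_1)$. The lists are *balanced* if $n_0=n_1=n$.

Table 1 compares $U$ with average precision and with $f^*(x)=U(x)+x_N$, which adds a bonus when the top example is positive.

| | Ranked list | $U$ | Average precision | $f^*$ |
|---|---|---|---|---|
| List 1 | + − + − − + | 4 | 0.667 | 5 |
| List 2 | − + + − + − | 4 | 0.533 | 4 |
| List 3 | − + − + + − | 5 | 0.589 | 5 |
| List 4 | − − + + + − | 6 | 0.639 | 6 |

Table 1: Three measures on four lists

Average precision reverses the verdict of AUC on Lists 1 and 4. The measure $f^*$ removes the tie between Lists 1 and 2, but creates a tie between Lists 1 and 3. The comparison must therefore be statistical.

### 2.2 Monotonicity, Consistency and Discriminancy

**Definition 1 (Monotonicity)** *A promotion replaces $(x_i,x_{i+1})=(1,0)$ by $(0,1)$. A measure $f:\Psi\to\mathbb R$ is strictly monotone if every promotion strictly increases it. It is equivalent to AUC if it is a strictly increasing function of AUC.*

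Thus $f$ is strictly monotone exactly when it prefers a list to every other list whose ROC curve it dominates.

**Definition 2 [Ling et al., 2003]** *For measures $f,g$, define the following sets of pairs $(a,b)\in\Psi^2$:*
$$R=\{f(a)>f(b),\ g(a)>g(b)\},\qquad S=\{f(a)>f(b),\ g(a)<g(b)\},$$
$$P=\{f(a)>f(b),\ g(a)=g(b)\},\qquad Q=\{g(a)>g(b),\ f(a)=f(b)\}.$$
*The degree of consistency is $\mathbf C=|R|/(|R|+|S|)$. The degree of discriminancy is $\mathbf D=|P|/|Q|$, read as $\infty$ if $|P|>|Q|=0$. The measure $f$ is better than $g$ if $\mathbf C>1/2$ and $\mathbf D>1$.*

Unless stated otherwise, $g$ is AUC. Let $T(f)$ be the number of pairs $(a,b)\in\Psi^2$ with $f(a)=f(b)$. Pairs tied by both measures cancel, so
$$T(g)-T(f)=2(|P|-|Q|).\tag{1}$$

**Theorem 1** *Let $f$ be strictly monotone, with any class sizes. For every $d\ge1$, at least half of the pairs with $U(a)-U(b)=d$ satisfy $f(a)>f(b)$. Moreover, $\mathbf C>1/2$.*

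**Theorem 2** *Let $f$ be strictly monotone and not equivalent to AUC, with any class sizes. Then $\mathbf D>1$. Hence $f$ is better than AUC.*

### 2.3 The Size of the Improvement

**Definition 3** *The tie ratio of $f$ is $\tau(f)=T(f)/T(AUC)$. Its disagreement with AUC is the share of the total AUC difference that it reverses:*
$$L(f)=\frac{\sum_{U(a)>U(b),\ f(a)<f(b)}(U(a)-U(b))}{\sum_{U(a)>U(b)}(U(a)-U(b))}.$$

**Theorem 3** *On balanced lists, uniformly over strictly monotone $f$ as $n\to\infty$,*
$$\tau(f)\le 1-(2-o(1))L(f)+O(e^{-\sqrt n/5}).$$
*The limit points of $(L(f),\tau(f))$ over such measures form exactly the triangle $L\ge0$, $\tau\ge0$, $\tau+2L\le1$.*

**Theorem 4** *On balanced lists with $n\ge2$, let $\mathbf D_n$ be the minimum of $\mathbf D$ over strictly monotone measures not equivalent to AUC. For an absolute constant $c>0$,*
$$1+\frac c{n^3}\le\mathbf D_n\le1+\frac{3+o(1)}{n^2}.$$

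## 3 Verification on Small Datasets

Before the proofs, we check Theorem 2 for $f^*$ on balanced lists. Delete the top example, and let $U'$ be the value of $U$ on the remaining list. Then $U=U'+n$ if the top example is positive, and $U=U'$ otherwise. In both cases the generating function of $U'$ is the Gaussian binomial coefficient $\binom{2n-1}{n}_q=\sum_kp'_kq^k$.

Put $t'_d=\sum_kp'_kp'_{k+d}$. A pair in $P$ or $Q$ consists of one list of each kind, and so
$$|P|=t'_n,\qquad |Q|=t'_{n+1}.\tag{2}$$

| Examples | Tied by AUC only | Tied by $f^*$ only | $\mathbf D$ |
|---|---|---|---|
| 4 | 1 | 0 | ∞ |
| 6 | 8 | 5 | 1.60 |
| 8 | 76 | 58 | 1.31 |
| 10 | 758 | 653 | 1.16 |

Table 2: Exact numbers of pairs, from Equation 2

In every row of Table 2, $f^*$ removes more ties than it creates. This measure will give the upper bound in Theorem 4.

## 4 Formal Proof

Throughout, $c$ denotes a positive absolute constant that may change from line to line.

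### 4.1 Consistency and Discriminancy

Define an operator $e$ on $\mathbb R^N$ by $e\varepsilon_i=\sqrt{i(N-i)}\,\varepsilon_{i+1}$, with $e\varepsilon_N=0$. Then $[e,e^T]\varepsilon_i=(2i-N-1)\varepsilon_i$. Identify a list $x$ with the exterior product, in increasing order, of the $\varepsilon_i$ with $x_i=1$. The lists form an orthonormal basis of $\Lambda^{n_0}\mathbb R^N$.

The operator $E_0$ induced by $e$ sends a list to the sum of its promotions, the promotion at $i$ having coefficient $\sqrt{i(N-i)}$. It satisfies
$$[E_0,E_0^T]x=(2U(x)-n_0n_1)x.\tag{3}$$

Let $V$ have orthonormal basis $\Psi^2$. Let $V_d$ be spanned by the pairs $(a,b)$ with *gap* $U(a)-U(b)=d$, and put $t_d=\dim V_d$. Thus $t_0=T(AUC)$. Define
$$E=E_0\otimes1+1\otimes E_0^T,\qquad F=E^T.$$
Then $E$ maps $V_d$ to $V_{d+1}$, and $[E,F]=2d$ on $V_d$.

By the representation theory of $\mathfrak{sl}_2$, the space $V$ is an orthogonal sum of irreducible subspaces. Each has an integer *spin* $j\ge0$ and is spanned by one vector from each of $V_{-j},\dots,V_j$. The operators $E$ and $F$ move along this string with nonzero coefficients. Hence, for $d\ge0$:

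* $F^k$ is injective on $V_d$ for $k\le2d$;
* $V_d\cap\ker E$ is the spin-$d$ part of $V_d$, and has dimension $t_d-t_{d+1}$.

Fix a strictly monotone $f$. Among the pairs of gap $d$, let $I_d$ be those with $f(a)<f(b)$, and $Z_d$ those with $f(a)=f(b)$. Every pair occurring in $F(a,b)$ arises by demoting $a$ or promoting $b$. It therefore has a strictly smaller value of $f(a)-f(b)$.

**Proof of Theorem 1:** The map $F^{2d}$ injects the span of $I_d\cup Z_d$ into the span of $I_{-d}$. Exchanging $a$ and $b$ identifies $I_{-d}$ with the pairs of gap $d$ that satisfy $f(a)>f(b)$. This proves the first claim. The only pair of gap $n_0n_1$ consists of the best and the worst list, and it belongs to $R$. Summing over $d$ gives $|R|>|S|$. □

Let $\Pi$ be the orthogonal projection onto $\ker E$. Define the *price* of a pair $v$ to be $\omega(v)=\langle v,\Pi v\rangle\in[0,1]$. Prices do not depend on $f$.

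**Lemma 1** $\displaystyle |P|-|Q|\ge\sum_{d\ge0}\sum_{v\in I_d}\omega(v)$.

**Proof:** For $d\ge0$, the map $F$ injects the span of $I_{d+1}\cup Z_{d+1}$ into the span of $I_d$. Its image is orthogonal to $\ker E$. Extend an orthonormal basis of this image to one of the span of $I_d$, and sum $\langle y,\Pi y\rangle$ over the basis vectors $y$. Those in the image contribute 0, and the others at most 1. The sum does not depend on the orthonormal basis, so
$$\sum_{v\in I_d}\omega(v)\le|I_d|-|I_{d+1}|-|Z_{d+1}|.$$
Now sum over $d$, using $|I_0|=|P|$ and $\sum_{d\ge1}|Z_d|=|Q|$. □

**Lemma 2** *Every pair of gap 0 has positive price.*

**Proof:** For $0\le k\le n_0n_1$, apply $E_0^k$ to the worst list and normalize, obtaining a unit vector $u_k$. It has a positive coordinate at every list with $U=k$. Write $E_0u_k=c_ku_{k+1}$. By Equation 3 and induction, $E_0^Tu_{k+1}$ is a multiple of $u_k$. By adjointness it equals $c_ku_k$.

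The terms of $E\sum_k(-1)^ku_k\otimes u_k$ therefore cancel in pairs. So $\ker E$ contains a vector with a nonzero coordinate at every pair of gap 0. □

**Proof of Theorem 2:** If $I_0$ is empty, then $f$ is a function of $U$. This function is strictly increasing, so $f$ is equivalent to AUC. Otherwise Lemmas 1 and 2 give $|P|>|Q|$. □

The comparison with accuracy in [Ling *et al.*, 2003] is thus the extreme case of a general fact.

**Corollary 1** *Take balanced lists with $n\ge2$, and let $g$ be accuracy with the cutoff in the middle. Every strictly monotone $f$ is better than $g$. Its surplus $|P|-|Q|$ over $g$ is smallest exactly when $f$ is equivalent to AUC.*

**Proof:** The last claim follows from Theorem 2 and Equation 1.

The polynomial $\binom{2n}n_q$ is divisible by $1+q+\dots+q^n$, the quotient being the $q$-Catalan number. So $U$ is equidistributed modulo $n+1$. Accuracy takes $n+1$ values with unequal frequencies. Hence $T(f)\le T(AUC)\le M^2/(n+1)<T(g)$.

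For consistency we use the FKG inequality: nondecreasing functions on a finite distributive lattice, such as $\Psi$ ordered by promotions, have nonnegative covariance under the uniform distribution [Fortuin *et al.*, 1971]. Let $a,b$ be independent and uniform. Put $\bar f(b)=\mathbb E_a\operatorname{sgn}(f(b)-f(a))$, and define $\bar g$ likewise. Applying FKG for each fixed $b$ gives
$$2(|R|-|S|)/M^2\ge\mathbb E[\bar f\bar g].$$
Both functions have mean zero, $\bar g$ is nondecreasing and nonconstant, and $\bar f$ is strictly monotone. So $\bar f-\eta\bar g$ is nondecreasing for some $\eta>0$. FKG now gives $\mathbb E[\bar f\bar g]\ge\eta\,\mathbb E[\bar g^2]>0$. □

### 4.2 Estimating the Prices

In this subsection put $n=N/2$, and fix $\delta=1/50$. Let
$$J=(e-e^T)/2,\qquad \Gamma(\theta)=\exp(\theta J).$$
The matrix $\Gamma(\theta)$ is orthogonal. Let $\chi_x(\theta)$ be its principal minor on the positive positions of $x$. Equivalently, $\chi_x(\theta)=\langle x,\exp(\theta(E_0-E_0^T)/2)x\rangle$. This is an even function of $\theta$, bounded by 1 in absolute value.

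**Lemma 3** *If $(a,b)$ has gap $d\ge0$, then*
$$\omega(a,b)=\frac{2d+1}2\int_0^\pi\chi_a(\theta)\chi_b(\theta)\cos^{2d}(\theta/2)\sin\theta\,d\theta.$$

**Proof:** For a unit vector $y$ of spin $j$ in $V_d$, the quantity $\langle y,\exp(\theta(E-F)/2)y\rangle$ is a diagonal Wigner function $W_{j,d}(\theta)$. These functions satisfy $W_{d,d}=\cos^{2d}(\theta/2)$. The integral $\int_0^\pi W_{j,d}W_{k,d}\sin\theta\,d\theta$ equals $2/(2j+1)$ if $j=k$, and 0 otherwise [Edmonds, 1957, Chapter 4].

Let $\mu_j$ be the squared norm of the spin-$j$ component of $(a,b)$. Then $\chi_a(\theta)\chi_b(-\theta)=\sum_j\mu_jW_{j,d}(\theta)$. Orthogonality extracts $\mu_d=\omega(a,b)$. □

Call $i$ a *wall* of $x$ if $x_i\ne x_{i+1}$. Put
$$w(x)=\sum_{\text{walls }i}i(N-i),\qquad r(x)=|\{i:x_i\ne x_{N+1-i}\}|.$$
Always $w(x)\le4n^3/3$.

**Lemma 4** *Let $w=w(x)$.*

*(a) For $0\le\theta\le\delta/n$,*
$$e^{-(1+2n^2\theta^2)\theta^2w/8}\le\chi_x(\theta)\le e^{-(1-n^2\theta^2)\theta^2w/8}.$$

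*(b) If $r(x)\ge\delta n$, then $|\chi_x(\theta)|\le e^{-\delta^2w/(64n^2)}$ for $\delta/n\le\theta\le\pi$.*

*(c) If $x$ is balanced and $U(x)=s\le n^2/4$, then $|\chi_x(\theta)|\le e^{2nu\sqrt s-n^2u^2/4}$ for $0\le\theta\le\pi$, where $u=\sin(\theta/2)$.*

**Proof:** Let $X=\operatorname{diag}(x)$. For a unitary matrix $G$, put $\rho(G)=\|GXG^{-1}-X\|_2/\sqrt2$, using the Frobenius norm. The function $\rho$ is subadditive on products. It is unchanged by inversion, and by multiplication on either side by a diagonal unitary matrix. Write $\rho(\theta)$ for $\rho(\Gamma(\theta))$.

Let $B$ be the block of $\Gamma(\theta)$ with rows at the negative positions and columns at the positive positions. Orthogonality gives
$$\|B\|_2=\rho(\theta),\qquad \chi_x(\theta)^2=\det(1-B^TB)\le e^{-\rho(\theta)^2}.\tag{4}$$

The operator norm of $J$ is at most $n$. So $Y\mapsto[J,Y]$ is skew-adjoint with norm at most $2n$, and its exponential at time $\theta$ is conjugation by $\Gamma(\theta)$. Also $\|[J,X]\|_2^2=w/2$. Expanding $X$ in eigenvectors of this map and using $t^2(1-t^2)\le\sin^2t\le t^2$, we get
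$$(1-n^2\theta^2)\theta^2w/4\le\rho(\theta)^2\le\theta^2w/4.\tag{5}$$

(a) The operator norm of $\Gamma(\theta)-1$ is at most $n\theta\le\delta$. So $\chi_x(\theta)>0$, and the eigenvalues of $B^TB$ are at most $n^2\theta^2$. Apply Equations 4 and 5, using $\log(1-t)\ge-t(1+2t)$ on $[0,1/2]$ for the lower bound.

(b) Put $\theta_0=\delta/n$. By Equation 4, it suffices to show $\rho(\theta)^2\ge\delta^2w/(32n^2)$.

In the $N$-dimensional irreducible representation of $SU(2)$, the matrix $\Gamma(\theta)$ represents a plane rotation $g_\theta$ through $\theta/2$, and diagonal matrices act diagonally. Suppose first that $\theta_0\le\theta\le\pi-\theta_0$. The off-diagonal entries of $g_\theta\operatorname{diag}(e^{i\alpha},e^{-i\alpha})g_\theta^{-1}$ have modulus $|\sin\theta\sin\alpha|$. Choose $\alpha$ to make this $\sin(\theta_0/2)$. The product then equals $h_1g_{\theta_0}h_2$ for diagonal $h_1,h_2\in SU(2)$. Hence $\rho(\theta_0)\le2\rho(\theta)$, and Equation 5 gives the claim.

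Suppose next that $\theta\ge\pi-\theta_0$. The matrix $\Gamma(\pi)$ reverses the coordinates up to signs, so $\rho(\pi)^2=r(x)/2$. Therefore
$$\rho(\theta)\ge\rho(\pi)-\rho(\pi-\theta)\ge\sqrt{\delta n/2}-\delta\sqrt{n/3}\ge\sqrt{\delta n/8}.$$
This suffices because $w\le4n^3/3$.

(c) By continuity we may take $\theta<\pi$. Put $t=\tan(\theta/2)$ and $H=[E_0,E_0^T]$. The identity
$$\exp(\theta(E_0-E_0^T)/2)=\exp(tE_0)\,\cos(\theta/2)^{-H}\exp(-tE_0^T)$$
is checked directly for $2\times2$ matrices, and so holds in every representation. It gives
$$\chi_x(\theta)=(1-u^2)^{n^2/2-s}\sum_k\frac{(-u^2)^k}{k!^2}\,\|(E_0^T)^kx\|^2.$$
By Equation 3 and induction on $i$, the squared norm of $E_0^T$ on the span of the lists with $U=i$ is at most $in^2$. The sum is thus at most $\sum_k(nu\sqrt s)^{2k}/k!^2\le e^{2nu\sqrt s}$ in absolute value. The factor in front is at most $e^{-n^2u^2/4}$. □

**Lemma 5** *Suppose $|n_0-n_1|\le1$. Apart from $O(ne^{-\sqrt n/4})M^2$ exceptions, every pair $v$ of gap $d\ge0$ satisfies*
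$$\omega(v)=(1+o(1))\frac{3(2d+1)}{2n^3},$$
*uniformly in $v$ and $d$.*

**Proof:** Call $x$ regular if $r(x)\ge\delta n$ and $|w(x)-(N^3-N)/12|\le n^{11/4}$.

For independent fair bits, $w$ has mean $(N^3-N)/12\sim2n^3/3$, and changing one bit changes it by at most $2n^2$. By the bounded differences inequality [McDiarmid, 1989], the condition on $w$ fails with probability at most $2e^{-\sqrt n/4}$. Since $r/2$ is binomial with parameters $\lfloor n\rfloor$ and $1/2$, the condition on $r$ fails with probability $O(e^{-cn})$. Conditioning on $n_0$ ones multiplies these bounds by at most $N+1$.

Let $a,b$ be regular, and put $A=w(a)+w(b)\sim4n^3/3$. By Lemma 4(a) and (b), the range $\theta\ge n^{-7/5}$ contributes $O(e^{-cn^{1/5}})$ to the integral in Lemma 3. On the remaining range, Lemma 4(a) and $d\le n^2$ show that the integrand is $(1+o(1))\theta e^{-A\theta^2/8}$. The integral is therefore $(4+o(1))/A$. □

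### 4.3 The Exact Trade-off

Let $\varphi$ be the standard normal density. We use the local limit theorem for $U$ [Takács, 1986; Canfield *et al.*, 2011]. If $N\to\infty$ with $n_0-n_1$ bounded, and $\sigma^2=n_0n_1(N+1)/12$ is the variance of $U$, then uniformly in $k$,
$$\sigma\Pr(U=k)=\varphi\big((k-n_0n_1/2)/\sigma\big)+o(1).$$
Put $\gamma^2=n^3/3$. Convolution gives the first formula below, uniformly in $d$. The second follows because the gap divided by $\gamma$ has bounded second moment.
$$t_d=\frac{M^2}\gamma\big(\varphi(d/\gamma)+o(1)\big),\qquad\sum_{d\ge1}dt_d\sim M^2\gamma\varphi(0)\sim\gamma^2t_0.\tag{6}$$

**Proof of Theorem 3:** Equation 1 and Lemmas 1 and 5 give
$$t_0-T(f)\ge\frac{6-o(1)}{n^3}\sum_{d\ge1}d|I_d|-O(e^{-\sqrt n/4})M^2.$$
The sum equals $L(f)\sum_{d\ge1}dt_d$. Dividing by $t_0$ and using Equation 6 proves the inequality. All limit points therefore lie in the triangle.

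To reach its upper edge, fix an integer $k\ge1$ and a real $h\ge0$. Add to $U$ a multiple of the precision on the top $k$ examples:
$$f(x)=U(x)+\lfloor h\gamma\rfloor\,(x_N+\dots+x_{N-k+1}).$$
This measure is strictly monotone. For a random pair $(a,b)$, let $\xi$ be the number of positives among the top $k$ examples of $a$, minus that of $b$. In the limit, $\xi$ is the difference of two independent binomial variables with parameters $k$ and $1/2$.

Condition on the top $k$ labels of both lists. This shifts the mean gap by $O(n)=o(\gamma)$, so the gap $d$ obeys the same local limit law as in Equation 6. The measure $f$ ties the pair when $d=-\lfloor h\gamma\rfloor\xi$. It reverses a positive gap when $0<d<-\lfloor h\gamma\rfloor\xi$. As $\xi$ is symmetric,
$$\tau(f)\to\mathbb E\,e^{-h^2\xi^2/2},\qquad L(f)\to\tfrac12\,\mathbb E\big(1-e^{-h^2\xi^2/2}\big).$$
These limits satisfy $\tau+2L=1$. The first takes every value in $(0,1]$ as $h$ and $k$ vary.

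To fill the triangle, fix $q\in[0,1]$. In each level set of $f$, of size $m$ say, leave $\lfloor qm\rfloor$ values unchanged and add distinct numbers from $(0,1)$ to the others. Since $f$ is integer-valued, all strict comparisons survive, and the new measure is strictly monotone. It has $q^2T(f)+O(M)$ ties.

Only pairs previously tied can affect $L$. There are $o(M^2)$ of them, and their gaps are at most $hk\gamma$ in absolute value, so $L$ changes by $o(1)$. The remaining corner $(1/2,0)$ is included because the set of limit points is closed. □

For the measures on the upper edge, $1-\mathbf C$ tends to $2\Pr(0<Y<-h\xi)$, with $Y$ an independent standard normal variable. This approaches $1/2$ for large $h$ and $k$. So the bound $\mathbf C>1/2$ in Theorem 1 cannot be raised to a larger constant.

Theorem 3 also links the two criteria of Definition 2 directly.

**Corollary 2** *On balanced lists, uniformly over strictly monotone $f$,*
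$$\tau(f)\le1-(\pi-o(1))(1-\mathbf C)^2+O(e^{-\sqrt n/5}).$$

**Proof:** Theorem 1 gives $|I_d|\le t_d/2\le t_0/2$ for $d\ge1$. These numbers sum to $|S|$, so $\sum_{d\ge1}d|I_d|\ge|S|^2/t_0$. Since $T(f)\le t_0=o(M^2)$, we have $|S|=(1-\mathbf C)(1-o(1))M^2/2$. Equation 6 now gives $L(f)\ge(\pi/2-o(1))(1-\mathbf C)^2$. □

### 4.4 The Smallest Degree of Discriminancy

A measure may differ from AUC only on the exceptional pairs of Lemma 5. For Theorem 4 we therefore need a bound that involves every list of a given level. Take balanced lists, and put $\Psi_s=\{x:U(x)=s\}$ and $p_s=|\Psi_s|$.

**Lemma 6** *There is an absolute constant $s_0$ with the following property. If $s_0\le s\le n^2-s_0$, then at least half of the lists $z\in\Psi_s$ satisfy $\omega(x,z)\ge c/n^3$ for every $x\in\Psi_s$.*

**Proof:** Reversing a list preserves $\chi$ and replaces $s$ by $n^2-s$, so assume $s\le n^2/2$. In this proof, $o(\cdot)$ refers to $s\to\infty$, uniformly in $n$. Call $z\in\Psi_s$ *good* if
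$$r(z)\ge\delta n\quad\text{and}\quad w(z)\ge n^2s^{1/8}.$$

*Step 1: the size of the level.* By Equation 3, $E_0$ is injective below the middle level, so $p_0\le\dots\le p_s$. Let $m=\lfloor\sqrt s\rfloor$. Rearranging the middle $2m$ entries of the worst list gives $\binom{2m}m$ lists with $U\le s$. Hence
$$p_s\ge\frac{4^m}{(2m+1)(s+1)}.\tag{7}$$
Also, a list in $\Psi_s$ arises from the worst list by $s$ promotions, so all its walls lie in $[n-s,n+s]$.

*Step 2: few lists have small $r$.* If some $z\in\Psi_s$ has $r(z)<\delta n$, then
$$|2s-n^2|=\Big|\sum_i\big(i-\tfrac{N+1}2\big)(z_i-z_{N+1-i})\Big|<\delta n^2.$$
So $s>0.49n^2$, and Equation 7 gives $p_s\ge2^{1.4n-O(\log n)}$. The number of words with $r<\delta n$ is at most $2^n\sum_{j\le n/100}\binom nj\le2^{1.1n}$, which is $o(p_s)$.

*Step 3: few lists have small $w$.* Suppose $z\in\Psi_s$ has $w(z)<n^2s^{1/8}$ and has $\nu$ walls. We claim that $\nu\le10s^{2/5}$.

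Since $i(N-i)\ge n\min(i,N-i)$, we have $w(z)\ge n\nu^2/4$. If $s\ge n^{3/2}$, this gives $\nu\le2s^{1/3+1/16}$, as required.

Now let $s<n^{3/2}$. Each wall in $[n/2,3n/2]$ contributes at least $3n^2/4$ to $w$, so there are at most $2s^{1/8}$ of them. A wall below $n/2$ touches a negative example that has more than $n/2$ positives above it. There are at most $2s/n$ such examples, and each touches at most two walls. The same count applies above $3n/2$, with the classes exchanged. Thus $\nu\le2s^{1/8}+8s/n\le10s^{2/5}$.

A list is determined by its first entry and its walls. So there are at most $2(2s+2)^{10s^{2/5}}$ such lists, which is $o(p_s)$ by Equation 7. Together with Step 2, this shows that at least half of $\Psi_s$ is good when $s$ is large.

*Step 4: the prices of a good list.* Let $z$ be good and $x\in\Psi_s$ arbitrary. Put $\kappa=\min(n,s)$. Both lists have $w\le3n^2\kappa$, because they have at most $2s+1$ walls and $w\le4n^3/3$.

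By Lemma 4(a), $\chi_x\chi_z$ is positive on $[0,\delta/n]$ and at least $1/2$ on $[0,\delta/(n\sqrt\kappa)]$. The range $[0,\delta/n]$ therefore contributes at least $c/(n^2\kappa)\ge c/n^3$ to the integral in Lemma 3. It remains to show that the rest is $o(1/(n^2\kappa))$.

On that remaining range, Lemma 4(b) gives $|\chi_x\chi_z|\le e^{-cs^{1/8}}$. If $s\ge n$, this is $o(s^{-3})$, and hence $o(n^{-3})$.

If $s<n$, substitute $u=\sin(\theta/2)$, so that $\sin\theta\,d\theta=4u\,du$. For $u\ge16\sqrt s/n$, Lemma 4(c) gives $|\chi_z|\le e^{-n^2u^2/8}$. Splitting the integral at that point bounds the rest by
$$\frac{512s}{n^2}e^{-cs^{1/8}}+\frac{16}{n^2}e^{-32s}=o\Big(\frac1{n^2s}\Big).\qquad\square$$

**Proof of Theorem 4:** Let $f$ be strictly monotone and not equivalent to AUC. Put $\Delta=|P|-|Q|$. By Theorem 2, $\Delta\ge1$.

Let $P_s$ be the set of unordered pairs in $\Psi_s$ that $f$ separates. Each such pair gives exactly one element of $I_0$, and by Lemma 3 its price does not depend on the order. For $s_0\le s\le n^2-s_0$, let $P'_s\subseteq P_s$ consist of the pairs containing one of the lists $z$ of Lemma 6.

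If $\{x,y\}\in P_s$ and $z$ is such a list, then $\{x,z\}$ or $\{y,z\}$ lies in $P'_s$. Each member of $P'_s$ arises in this way at most $2p_s$ times. Hence $|P_s|\,p_s/2\le2p_s|P'_s|$, that is, $|P'_s|\ge|P_s|/4$.

The remaining levels contain at most $K$ pairs, for an absolute constant $K$, because their lists have all walls within $s_0$ of the middle. Lemmas 1 and 6 give
$$\Delta\ge c\,(|P|-K)/n^3.$$
Since $\Delta\ge1$, it follows that $|P|\le(n^3/c+K)\Delta$. The lower bound now follows from $\mathbf D\ge1+\Delta/|P|$.

For the upper bound take $f^*$, which has $\mathbf D=t'_n/t'_{n+1}$ by Equation 2. Work with lists having $n$ positives and $n-1$ negatives. There $t'_n-t'_{n+1}$ is the dimension of $V_n\cap\ker E$, which is the sum of the prices of all pairs of gap $n$. By Equation 6, these pairs form a fraction of order $n^{-3/2}$ of all pairs, so the exceptions in Lemma 5 are negligible. Hence
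$$t'_n-t'_{n+1}=(3+o(1))\,t'_n/n^2,$$
and $\mathbf D=1+(3+o(1))/n^2$. □

## 5 Conclusions

On the full domain of two-class ranked lists, the criterion that prefers AUC to accuracy also prefers every inequivalent strictly monotone measure to AUC. For long balanced lists, the possible combinations of ties and disagreement fill the triangle $\tau+2L\le1$. Mixtures of AUC with precision at the top trace out its upper edge.

These results count all ranked lists equally, as the original criterion does. They make no claim about the lists produced by a particular learning algorithm. We have not determined the exact order of $\mathbf D_n-1$, which lies between $n^{-3}$ and $n^{-2}$. Extending Theorems 3 and 4 to unbalanced lists is also left open.
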